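\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rmt}{\mathrm T}
\newcommand{\rmf}{\mathrm F}
\newcommand{\rme}{\mathrm e}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}

\title{Solving linear equations from randomly picked submatrices\\ with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study solvers for an $n\times n$ linear system that see one of $N$ submatrices, picked independently at random, at each step and keep $S$ bits between steps. For $n\log n\lesssim S\ll N$, we prove that every such solver needs $\Omega(\min\{N\kappa^2/\varepsilon^2,N^2/S\})$ steps to reach relative error $\varepsilon$ at condition number $\kappa$. Simple algorithms attain the first term up to a constant and, if $\kappa^2\le N/S$, the second up to logarithmic factors. Hence, with nearly linear memory, the exponential rate of the randomized Kaczmarz algorithm is available exactly when the submatrices have at least about $n$ entries, whatever their shape. With single entries, the Monte Carlo rate cannot be improved for about $n^3$ steps. The main tool is a lower bound, with the sharp constant, for estimating a finite sum from samples drawn with replacement. It also gives a sharp lower bound for row sampling algorithms on inconsistent systems.
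\end{abstract}

\section{Introduction}

Consider a linear system of equations
\begin{equation}\label{lineq}
\mbf A\mbf x=\mbf b,\qquad \mbf A\in\R^{m\times n},\qquad \mbf b\in\R^m.
\end{equation}
The randomized Kaczmarz algorithm \cite{SV} sees one random row of $\mbf A$ per step, and the randomized Gauss--Seidel algorithm \cite{LL} sees one random column. Both store only one or two vectors, and both converge exponentially on consistent systems. Du and Sun \cite{DS} asked for an algorithm that works with a random submatrix instead. They proposed the doubly stochastic block Gauss--Seidel (DSBGS) algorithm, which extends the entrywise algorithm of \cite{RHRL}. After picking $\mbf A_{\cI,\cJ}$, however, DSBGS evaluates $\mbf A_{\cI,:}\mbf x-\mbf b_\cI$, and so it reads a whole block row. Exponentially convergent algorithms that avoid this either keep a table with a record for every submatrix or make regular sweeps through the matrix \cite{PB,XYLC,CJST}.

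In this paper we show that some such device is necessary, and we quantify what can be done when the picked submatrix is all that an algorithm sees.

Let $m=n$. Partition the rows into $s$ sets of size $\ell$ and the columns into $t$ sets of size $\tau$, so that there are $N=st=n^2/(\ell\tau)$ submatrices. A {\it solver with $S$ bits} has a state in $\{0,1\}^S$, initially independent of $\mbf A$. At each step it receives $(\cI,\cJ,\mbf A_{\cI,\cJ})$, where the pairs $(\cI,\cJ)$ are independent and uniform, and it updates its state. After $T$ steps it outputs a vector $\hat{\mbf x}$ computed from its state. The update and output rules are arbitrary measurable maps. They may depend on the step number, on $\mbf b$, and on a random seed independent of the samples. Let $T_\star$ be the least $T$ for which some solver with $S$ bits achieves
\begin{equation}\label{goal}
\E[\|\hat{\mbf x}-\mbf x_\star\|_2^2]\le\varepsilon^2\|\mbf x_\star\|_2^2,\qquad \mbf x_\star=\mbf A^{-1}\mbf b,
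\end{equation}
for all $\mbf b$ and all $\mbf A$ with singular values in $[1/\kappa,1]$.

{\it Main contributions}. Put $L=\log(n\kappa/\varepsilon)$. There are absolute constants $c,C>0$ such that, for $\kappa\ge4$, $0<\varepsilon\le c$ and $CnL\le S\le cN$,
\begin{equation}\label{main}
cN\min\Big\{\frac{\kappa^2}{\varepsilon^2},\ \frac NS\Big\}\ \le\ T_\star\ \le\ CN\min\Big\{\frac{\kappa^2}{\varepsilon^2},\ \Big(\kappa^2+\frac{NL}S\Big)\log\frac1\varepsilon\Big\}
\end{equation}
(see Theorems \ref{mc}, \ref{refine} and \ref{lower}). Thus $T_\star$ has exact order $N\kappa^2/\varepsilon^2$ when $\kappa^2/\varepsilon^2\le N/S$. It equals $N^2/S$ up to logarithmic factors when $\kappa^2\le N/S\le\kappa^2/\varepsilon^2$. The obstacle is memory alone, since the whole matrix has been seen after about $N\log N$ steps.

The lower bound is our main result. It follows from Theorem \ref{sum}, which concerns a sum of $N$ vectors with random signs. As long as $S(T+N)=o(N^2)$, no algorithm estimates this sum asymptotically better than a rescaled sample mean. For inconsistent systems, the same theorem shows that algorithms which sample whole rows need close to $m$ bits to converge exponentially within a few passes (see Theorem \ref{incons}).

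{\it Earlier work}. Computation from independently sampled input positions was formalized by Raz and Zhan \cite{RZ}, who proved time--memory bounds for algorithms that never err. The closest result to ours is due to Dinur \cite{Din}. He proved $TS=\Omega(N^2)$, up to logarithmic factors, for computing the parity or the majority of $N$ bits with bounded error probability. This shows that the exact value of a sum is expensive, but it does not determine how accurately a sum can be estimated. The memory bounds for linear regression in \cite{SSV,OAI} concern fresh Gaussian equations, and they grow at most logarithmically in $1/\varepsilon$. The lower bound in \cite{DEM} counts products with the whole matrix and does not restrict memory. Arjevani \cite{Arj} proved limitations of variance reduction when the sampled index is hidden, whereas our solvers are told the index.

{\it Organization of this paper}. Section 2 describes the algorithms behind the upper bound in (\ref{main}). Section 3 contains the lower bounds. Section 4 lists what remains open.

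{\it Notation}. We write $[N]=\{1,\ldots,N\}$. The symbols $\mbf A^\rmt$, $\mbf A^\dag$, $\|\mbf A\|_2$ and $\|\mbf A\|_\rmf$ stand for the transpose, the pseudoinverse, the spectral norm and the Frobenius norm. The submatrix with rows $\cI$ and columns $\cJ$ is $\mbf A_{\cI,\cJ}$, a colon selects all rows or columns, and $\mbf I$ is the identity. Logarithms without a subscript are natural, and $I(\cdot\,;\cdot\,|\,\cdot)$ is conditional mutual information. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For probability vectors $\mu,\nu$ we use two standard lower bounds on relative entropy:
\begin{equation}\label{kl}
{\rm KL}(\mu\|\nu)\ge2\max_a(\mu_a-\nu_a)^2,\qquad {\rm KL}(\mu\|\nu)\ge\sum_a(\sqrt{\mu_a}-\sqrt{\nu_a})^2.
\end{equation}

\section{Two algorithms that read only the picked submatrix}

In this section the singular values of $\mbf A$ lie in $[1/\kappa,1]$, $\mbf b\ne\mbf0$, and $0<\varepsilon\le1/2$. Note that $\|\mbf b\|_2\le\|\mbf x_\star\|_2\le\kappa\|\mbf b\|_2$. The two algorithms are built from standard parts, and their purpose is to show that the lower bound is attained.

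\subsection{Convergence at the Monte Carlo rate}

Algorithm 1 applies stochastic approximation (see, for example, \cite{NJLS}) to the augmented system $\mbf y/\kappa+\mbf A\mbf x=\mbf b$, $\mbf A^\rmt\mbf y=\mbf0$.

\begin{center}
\begin{tabular*}{135mm}{l}
\toprule {\bf Algorithm 1:} A doubly stochastic iteration for the augmented system\\
\hline
\qquad Let $k_0=144N\kappa^2$. Initialize $\mbf x^0=\mbf y^0=\mbf0$\\
\qquad {\bf for} $k=1,2,\ldots,$ {\bf do}\\
\qquad\qquad Receive $(\cI,\cJ,\mbf A_{\cI,\cJ})$\\
\qquad\qquad Put $\hat{\mbf A}=N\,\mbf I_{:,\cI}\mbf A_{\cI,\cJ}(\mbf I_{:,\cJ})^\rmt$ and $\alpha_k=4\kappa/(k+k_0)$\\
\qquad\qquad Set $\mbf y^k=\mbf y^{k-1}-\alpha_k(\mbf y^{k-1}/\kappa+\hat{\mbf A}\mbf x^{k-1}-\mbf b)$\\
\qquad\qquad Set $\mbf x^k=\mbf x^{k-1}+\alpha_k\hat{\mbf A}^\rmt\mbf y^{k-1}$\\
\bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{mc}
The iterates of Algorithm 1 satisfy
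$$\E[\|\mbf x^k-\mbf x_\star\|_2^2]\le\frac{288N\kappa^2}{k+k_0}\|\mbf x_\star\|_2^2.$$
A rounded version with $CnL$ bits achieves {\rm(\ref{goal})} in $T=\lceil576N\kappa^2/\varepsilon^2\rceil$ steps.
\end{theorem}

\begin{proof}
We have $\E[\hat{\mbf A}]=\mbf A$ and
$$\E[\|\hat{\mbf A}\mbf x\|_2^2]=N\sum_\cJ\|\mbf A_{:,\cJ}\mbf x_\cJ\|_2^2\le N\|\mbf x\|_2^2.$$
The same bound holds for $\hat{\mbf A}^\rmt$. Put $\mbf d=\mbf x-\mbf x_\star$ and
$$V(\mbf y,\mbf d)=\|\mbf y\|_2^2+\|\mbf d\|_2^2+\kappa^{-1}\mbf d^\rmt\mbf A^{-1}\mbf y.$$
This quadratic form lies between $1/2$ and $3/2$ times $\|\mbf y\|_2^2+\|\mbf d\|_2^2$.

A step subtracts from $(\mbf y,\mbf d)$ the multiple $\alpha_k$ of a random direction with mean $(\mbf y/\kappa+\mbf A\mbf d,-\mbf A^\rmt\mbf y)$. The inner product of this mean with $\nabla V$ is exactly $V/\kappa$. The second moment of the direction is at most
$$4(\|\mbf y\|_2^2+\|\mbf d\|_2^2)+N(\|\mbf x\|_2^2+\|\mbf y\|_2^2)\le12NV+2N\|\mbf x_\star\|_2^2.$$
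Let $V_k=\E[V(\mbf y^k,\mbf d^k)]/\|\mbf x_\star\|_2^2$ and $j=k+k_0$. Since $\alpha_k\le1/(36N\kappa)$,
$$V_k\le\Big(1-\frac{\alpha_k}\kappa+18N\alpha_k^2\Big)V_{k-1}+3N\alpha_k^2\le\Big(1-\frac2j\Big)V_{k-1}+\frac{k_0}{3j^2}.$$
Induction from $V_0=1$ gives $V_k\le k_0/j$, even if the last term is replaced by $k_0/j^2$. This proves the first claim.

Now round each entry after each step, randomly and without bias, to an adjacent multiple of $\|\mbf b\|_2/(\sqrt n(T+k_0))$. This adds at most $1/j^2$ to the recursion, so $V_k\le k_0/j$ still holds for $k\le T$. In particular, $\E[\|\mbf x^k\|_2^2+\|\mbf y^k\|_2^2]\le6\kappa^2\|\mbf b\|_2^2$.

If $\|\mbf x^k\|_2^2+\|\mbf y^k\|_2^2$ ever exceeds $12T\kappa^2\|\mbf b\|_2^2/\varepsilon^2$, stop and output $\mbf0$. By Markov's inequality this has probability at most $\varepsilon^2/2$. Hence (\ref{goal}) holds, and each of the $2n$ stored entries needs $O(L)$ bits.
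\end{proof}

\subsection{Exponential convergence with flags}

One flag bit records whether a submatrix has already been used. With $q$ flags we can assemble a residual in $\lceil N/q\rceil$ batches, as in the coupon collector of \cite{RZ}. Algorithm 2 combines this with iterative refinement.

\begin{center}
\begin{tabular*}{135mm}{l}
\toprule {\bf Algorithm 2:} Iterative refinement with $q$ flags\\
\hline
\qquad Let $p=\lceil\log_2(4/\varepsilon)\rceil$ and $M=\lceil N\log(18pN\kappa^2/\varepsilon^2)\rceil$. Initialize $\mbf x=\mbf0$\\
\qquad Divide the submatrices into $\lceil N/q\rceil$ batches of size at most $q$\\
\qquad {\bf repeat} $p$ times\\
\qquad\qquad Set $\mbf r=\mbf b$\\
\qquad\qquad {\bf for} each batch {\bf do}\\
\qquad\qquad\qquad Clear the flags and receive $M$ samples\\
\qquad\qquad\qquad Whenever a sample is an unflagged member of the batch,\\
\qquad\qquad\qquad\qquad flag it and set $\mbf r_\cI=\mbf r_\cI-\mbf A_{\cI,\cJ}\mbf x_\cJ$\\
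\qquad\qquad Solve $\mbf A\mbf d=\mbf r$ to accuracy $1/2$ by the rounded Algorithm 1\\
\qquad\qquad Set $\mbf x$ to the projection of $\mbf x+\mbf d$ onto $\{\mbf u:\|\mbf u\|_2\le\kappa\|\mbf b\|_2\}$\\
\bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{refine}
If $S\ge CnL$, then a rounded version of Algorithm 2 with $S$ bits achieves {\rm(\ref{goal})} in at most
$$CN\big(\kappa^2+(1+N/S)L\big)\log(1/\varepsilon)$$
steps.
\end{theorem}

\begin{proof}
Take $q=\min\{N,\lfloor S/2\rfloor\}$. Round the entries of $\mbf x$ and $\mbf r$ to the nearest multiple of $\varepsilon\|\mbf b\|_2/(24\kappa N\sqrt n)$ whenever they change. The bounds on memory and on the number of steps follow from Theorem \ref{mc}.

The probability that some submatrix is ever missed during its batch is at most $pN\rme^{-M/N}\le\varepsilon^2/(18\kappa^2)$. The error is always at most $3\kappa\|\mbf x_\star\|_2$, so this event contributes at most $\varepsilon^2\|\mbf x_\star\|_2^2/2$ to the mean square error.

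Condition on the complementary event, which is independent of the samples given to Algorithm 1. With $\theta=\varepsilon\|\mbf x_\star\|_2/24$, each computed residual satisfies $\|\mbf A^{-1}\mbf r-(\mbf x_\star-\mbf x)\|_2\le\theta$. The projection does not increase the error. A round therefore changes a root mean square error $\delta$ into at most $(\delta+\theta)/2+2\theta$. After $p$ rounds this error is at most $2^{-p}\|\mbf x_\star\|_2+5\theta\le\varepsilon\|\mbf x_\star\|_2/2$.
\end{proof}

\section{Lower bounds for algorithms with limited memory}

\subsection{The error in estimating a sum}

Fix vectors $\mbf g_1,\ldots,\mbf g_N$ of norm at most one, where $N\ge2$. Let $z$ be uniform on $\{-1,1\}^N$, and put
$$\mbf v=\sum_{i=1}^Nz_i\mbf g_i,\qquad G=\sum_{i=1}^N\|\mbf g_i\|_2^2.$$
An estimator with $S$ bits is defined like a solver. It knows the vectors $\mbf g_i$, receives $T$ samples $(i,z_i)$ with independent uniform indices, and outputs $\hat{\mbf v}$.

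\begin{theorem}\label{sum}
Let $S\ge\log_2N$, $P=1+T/N$ and $\lambda=(SP/N)^{1/4}$. Every estimator with $S$ bits satisfies
$$\E[\|\hat{\mbf v}-\mbf v\|_2^2]\ge\frac{G-C\lambda N}{P}.$$
\end{theorem}

\begin{remark}\label{sharp}
The main term is sharp. Add up the sampled vectors $z_i\mbf g_i$, with repetitions, and divide by $P$. If $i$ is sampled $n_i$ times, the mean square error is $\sum_i\|\mbf g_i\|_2^2\,\E[(1-n_i/P)^2]\le G/P$. With $N$ additional flags one can discard repetitions, and the plain sum then has error $G(1-1/N)^T\le G\rme^{-T/N}$.
\end{remark}

The proof follows the pattern of the van Trees inequality \cite{GL}: we construct a random vector of small norm that correlates with the error. There is no likelihood to differentiate, because a sample reveals its sign exactly. We use instead the likelihood ratio for removing an index from the stream. The difficulty of noticing a missing index is also the theme of \cite{RZ,Din}. The main work is to control the interaction between two indices. For this we use the pinning argument of \cite{Mon,RT} and a cancellation proved in Lemma \ref{pair}.

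We may assume $\lambda\le1/4$, since otherwise the claim is trivial for $C\ge4$. Then $N\ge\lambda^{-4}\ge256$ and $T+1\le N^2$. By fixing the best seed, we may also assume that the estimator is deterministic.

{\it Windows}. Let the indices arrive according to independent Poisson processes of rate one. We observe them during $K$ consecutive windows of length $\lambda$, where $K=\lceil(P-1+\lambda P)/\lambda\rceil$. Thus
\begin{equation}\label{K}
P-1+\lambda P\le K\lambda\le P-1+2\lambda P\le2P.
\end{equation}
Give the first $T$ arrivals to the estimator, and output $\mbf0$ if there are fewer than $T$. The latter event is independent of $z$. By Chebyshev's inequality its probability is at most $2/(\lambda^2NP)\le2\lambda^2/P$. The mean square error therefore grows by at most $2\lambda^2N/P$, and it suffices to prove the theorem for this modified estimator.

Let $M_k$ be the state after window $k$, together with the number of samples used so far. Its entropy is at most $S\log2+\log(T+1)\le3S$, and $\hat{\mbf v}$ is a function of $M_K$. Let $\xi_{i,k}=1$ if index $i$ does {\it not} arrive in window $k$, and $\xi_{i,k}=0$ otherwise. Given $z$ and the earlier windows, the variables $\xi_{i,k}$, $i\in[N]$, are independent with mean $\rme^{-\lambda}$.

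{\it Records}. Put $J=\lceil\lambda N\rceil\le N/2$. Independently of everything else, choose a uniform size in $\{0,\ldots,J-1\}$ and then a uniform subset $\cU\subseteq[N]$ of that size. The record is
$$Y=(Y_1,\ldots,Y_K),\qquad Y_k=\big(M_k,(\xi_{i,k})_{i\in\cU}\big).$$
Given $\cU$ and $z$, it is a Markov chain on a finite set. Write $\E_k$ for the conditional expectation given $\cU,z,Y_1,\ldots,Y_k$. For distinct $i,j\notin\cU$, let $D_{ij,k}$ be the mutual information between $\xi_{i,k}$ and $\xi_{j,k}$ under this conditional law, and put
$$\rho_{i,k}=\rme^\lambda\E_k[\xi_{i,k}],\qquad Q_i=\sum_{k=1}^K(\rho_{i,k}-1)^2,\qquad D_{ij}=\sum_{k=1}^KD_{ij,k}.$$
In the rest of this subsection, sums over $i$ and $j$ run over $[N]\setminus\cU$. Three lemmas are needed, and only the first uses the memory bound.

\begin{lemma}\label{info}
We have $\E[\sum_iQ_i]\le12\lambda^3N$ and $K\,\E[\sum_{i\ne j}D_{ij}]\le24\lambda PN$.
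\end{lemma}

\begin{proof}
Fix $k$, condition on $z$ and $M_{k-1}$, and drop $k$ from the notation $\xi_{i,k}$. Let $a_u$ be the average of $I(\xi_i;M_k\,|\,\xi_\cU)$ over all sets $\cU$ of size $u$ and all $i\notin\cU$. The chain rule along a random ordering gives
$$\sum_{u=0}^{N-1}a_u=I(\xi;M_k)\le3S.$$
Since the $\xi_i$ are independent, $a_{u+1}-a_u$ is the average of $I(\xi_i;\xi_j\,|\,M_k,\xi_\cU)$ over $|\cU|=u$ and distinct $i,j\notin\cU$. Hence $a_u$ is nondecreasing, and $a_J\le3S/(N-J)\le6S/N$.

By independence, $I(\xi_i;M_k\,|\,\xi_\cU)=I(\xi_i;Y_k)$. By (\ref{kl}), this is at least $2\rme^{-2\lambda}$ times the mean of $(\rho_{i,k}-1)^2$, and $2\rme^{-2\lambda}\ge1$. Averaging over the size of $\cU$ and removing the conditioning, we obtain
$$\E\Big[\sum_i(\rho_{i,k}-1)^2\Big]\le6S,\qquad \E\Big[\sum_{i\ne j}D_{ij,k}\Big]\le\frac{N^2}{J}\cdot\frac{6S}N\le\frac{6S}\lambda.$$
Sum over $k$, and use $K\le2P/\lambda$ and $SP=\lambda^4N$.
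\end{proof}

{\it Removing indices}. We now allow $z_i=0$ for $i\notin\cU$, which means that index $i$ never arrives. For fixed $\cU$ and a fixed record, let $p_k(z)$ be the probability of its $k$th transition. Put $\pi_k(z)=p_1(z)\cdots p_k(z)$, $\pi_0=1$ and $\pi=\pi_K$. Let $z^i$ be $z$ with its $i$th entry set to zero, and define $z^{ij}$ likewise. Removing an index from a window is the same as conditioning on its absence. So, for a sign vector $z$, Bayes' formula gives
\begin{equation}\label{bayes}
p_k(z^i)=p_k(z)\rho_{i,k},\qquad p_k(z^{ij})=p_k(z)\,\rme^{2\lambda}\E_k[\xi_{i,k}\xi_{j,k}].
\end{equation}
For the same reason, a transition of probability zero keeps probability zero when an index is removed.

Define
$$\Lambda_i=\max_{1\le k\le K}\ \max_{z'}\ \Big|\log\frac{\pi_k(z^i)}{\pi_k(z')}\Big|,\qquad \chi_i=\max\{1-\Lambda_i,0\},\qquad w_i=\chi_i\frac{\pi(z^i)}{\pi(z)},$$
where $z'$ runs over the two sign vectors that agree with $z$ outside position $i$. If $\pi(z^i)=0$, we put $\chi_i=w_i=0$. These weights have three properties:
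\begin{itemize}
\item[(a)] $\chi_i$ and $\pi(z)w_i=\pi(z^i)\chi_i$ do not depend on $z_i$;
\item[(b)] $0\le w_i\le1$,\ because $(1-\Lambda)\rme^{\Lambda}\le1$;
\item[(c)] if $w_i>0$, then $\rme^{-2}\le\rho_{i,k}\le\rme^\lambda$ for every $k$.
\end{itemize}
A product that contains a vanishing weight is understood to be zero.

\begin{lemma}\label{weights}
We have $\E[\sum_iw_i\Lambda_i]\le\E[\sum_i(1-w_i)]\le C\lambda N$.
\end{lemma}

\begin{proof}
Fix $\cU$, and write $\E_z$ for the expectation under the law $\pi(z)$ of the record. Then $\E_z[w_i]=\E_{z^i}[\chi_i]$ and $\E_z[w_i\Lambda_i]=\E_{z^i}[\chi_i\Lambda_i]\le\E_{z^i}[1-\chi_i]$. This gives the first inequality.

Let $z'$ be either of the two sign vectors above. The ratio $R_k=\pi_k(z^i)/\pi_k(z')$ is a martingale under $\pi(z')$, with $R_0=1$. For $0<a\le1$, let $\mathcal B$ be the event that $|\log R_k|>a$ for some $k$. Let $\nu$ be the first such $k$, or $K$ if there is none. For $k\le\nu$ we have $|R_k-R_{k-1}|\le\rme|\rho_{i,k}-1|$. Orthogonality of martingale increments gives
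$$\E_{z'}[(R_\nu-1)^2]\le\rme^2\E_{z'}[Q_i].$$
On $\mathcal B$ we have $R_\nu\le\rme^{1+\lambda}$ and $|R_\nu-1|\ge a/2$. Therefore
$$\E_{z^i}[1_{\mathcal B}]=\E_{z'}[R_\nu1_{\mathcal B}]\le\min\{1,\ Ca^{-2}\E_{z'}[Q_i]\}.$$
Integrating over $a$, we find $\E_{z^i}[1-\chi_i]\le C\sum_{z'}(\E_{z'}[Q_i])^{1/2}$. Average over $z$ and $\cU$ and sum over $i$. By the Cauchy--Schwarz inequality and Lemma \ref{info}, the result is at most $C(N\cdot12\lambda^3N)^{1/2}\le C\lambda N$.
\end{proof}

For indices $i,j$ with positive weights, possibly equal, define
$$h_{ij,k}=\frac{\E_k[\xi_{i,k}\xi_{j,k}]}{\E_k[\xi_{i,k}]\,\E_k[\xi_{j,k}]}-1,\qquad H_{ij}=\sum_{k=1}^Kh_{ij,k}.$$
The matrix $(H_{ij})$ is a sum of covariance matrices, so it is positive semidefinite. The next lemma shows that it accounts for the correlation between $z_iw_i$ and $z_jw_j$, up to an error that Lemma \ref{info} controls.

\begin{lemma}\label{pair}
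For every $\cU$ and all distinct $i,j\notin\cU$,
$$\big|\E[z_iz_jw_iw_j(1+H_{ij})\,|\,\cU]\big|\le CK\,\E[D_{ij}\,|\,\cU].$$
\end{lemma}

\begin{proof}
Fix $\cU$ and all signs other than $z_i,z_j$. We display only the dependence on $(z_i,z_j)=(a,b)\in\{-1,0,1\}^2$, and we drop the subscript $ij$. The four points $\omega\in\{-1,1\}^2$ are called corners. By (a), we may write $\chi_i=\chi_i(b)$ and $\chi_j=\chi_j(a)$. For a record $Y$, put
$$F(Y)=\sum_{\omega=(a,b)}ab\,\pi(\omega)w_i(\omega)w_j(\omega)(1+H(\omega)).$$
It suffices to prove
\begin{equation}\label{face}
\sum_Y|F(Y)|\le CK\sum_\omega\sum_Y\pi(\omega)D(\omega).
\end{equation}

Call the corner $(a,b)$ {\it active} if $\chi_i(b)\chi_j(a)>0$. Only active corners contribute to $F$. At an active corner,
\begin{equation}\label{active}
\Big|\log\frac{\pi_k(a',b)}{\pi_k(0,b)}\Big|\le1,\qquad \Big|\log\frac{\pi_k(a,b')}{\pi_k(a,0)}\Big|\le1\qquad(a',b'=\pm1,\ \ 0\le k\le K).
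\end{equation}
So the value of $\pi$ at an active corner is within a factor $\rme^2$ of its values at both adjacent corners. Consequently its values at any two active corners are within a factor $\rme^4$.

Put $\Gamma(\omega)=\sum_k|h_k(\omega)|$. At an active corner, (c) and the first inequality in (\ref{kl}) give $h_k(\omega)^2\le CD_k(\omega)$. Hence
\begin{equation}\label{gamma}
\Gamma(\omega)^2\le CKD(\omega).
\end{equation}
We divide the records that have an active corner into two classes.

{\it Class 1: some active corner has $\Gamma>1/2$.} Let $\omega$ be the active corner with the largest $\Gamma$. By (b) and (\ref{gamma}),
$$|F(Y)|\le4\rme^4\pi(\omega)(1+\Gamma(\omega))\le C\pi(\omega)\Gamma(\omega)^2\le CK\pi(\omega)D(\omega).$$
The contribution of these records is therefore bounded as in (\ref{face}).

{\it Class 2: every active corner has $\Gamma\le1/2$.} By (\ref{bayes}),
$$1+h_k(a,b)=\frac{p_k(a,b)\,p_k(0,0)}{p_k(a,0)\,p_k(0,b)}.$$
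Applied at an active corner, this shows that $\pi(0,0)>0$. For any record with $\pi(0,0)>0$, all nine values of each $p_k$ are positive. For such a record we can define, at all four corners,
$$\varphi_k(\omega)=\log(1+h_k(\omega)),\qquad \Phi_k(\omega)=\sum_{u\le k}\varphi_u(\omega),\qquad \eta_k=\sum_\omega\sum_{u\le k}|\varphi_u(\omega)|.$$
With $r_k(a,b)=\log(\pi_k(a,b)/\pi_k(0,0))$, we have
\begin{equation}\label{add}
r_k(a,b)=r_k(a,0)+r_k(0,b)+\Phi_k(a,b).
\end{equation}
For a record in Class 2 it follows that
\begin{equation}\label{F}
F(Y)=\pi(0,0)\sum_{\omega=(a,b)}ab\,\chi_i(b)\chi_j(a)\,(1+H(\omega))\rme^{-\Phi_K(\omega)}.
\end{equation}

Put $\eta=\min\{1,\eta_K\}$. At an active corner, $\sum_k|\varphi_k|\le2\Gamma\le1$, and so $\sum_k|\varphi_k|\le\eta$. There we have $H=\sum_k(\rme^{\varphi_k}-1)=\Phi_K+O(\eta^2)$, which gives
$$(1+H)\rme^{-\Phi_K}=1+O(\eta^2).$$
Replacing this factor by $1$ in the sum in (\ref{F}) leaves
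$$(\chi_i(1)-\chi_i(-1))\,(\chi_j(1)-\chi_j(-1)).$$
By (\ref{add}), $\Lambda_i(b)=\max_k\max_{a=\pm1}|r_k(a,0)+\Phi_k(a,b)|$. Thus $|\Lambda_i(1)-\Lambda_i(-1)|\le\eta_K$ and $|\chi_i(1)-\chi_i(-1)|\le\eta$. The same holds for $\chi_j$. We conclude that
\begin{equation}\label{second}
|F(Y)|\le C\pi(0,0)\,\eta^2.
\end{equation}

It remains to pass from the law $\pi(0,0)$ to the laws at the corners. Let $\mathcal E_k$ be the event that
$$\pi_{k-1}(0,0)\le\rme^5\pi_{k-1}(\omega)\quad\mbox{for all four corners }\omega.$$
It depends only on $Y_1,\ldots,Y_{k-1}$. A record in Class 2 lies in $\mathcal E_k$ whenever $\eta_{k-1}\le1$. Indeed, (\ref{active}) at an active corner and (\ref{add}) then give $|r_{k-1}(a',0)|\le2$ and $|r_{k-1}(0,b')|\le2$ for $a',b'=\pm1$. Another use of (\ref{add}) gives $|r_{k-1}(\omega)|\le5$ at every corner.

Considering the windows up to the first one with $\eta_k>1$, or all windows if there is none, we obtain
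$$\eta\le\sum_k\sum_\omega1_{\mathcal E_k}\min\{1,|\varphi_k(\omega)|\}.$$
Insert this in (\ref{second}) and apply the Cauchy--Schwarz inequality. Extend the sum to all records with $\pi(0,0)>0$, and in the $k$th term sum out $Y_{k+1},\ldots,Y_K$. This yields
\begin{equation}\label{class2}
\sum_{Y\ {\rm in\ Class\ 2}}|F(Y)|\le CK\sum_k\sum_\omega\sum_{Y_1,\ldots,Y_k}\pi_{k-1}(\omega)\,p_k(0,0)\min\{1,\varphi_k(\omega)^2\},
\end{equation}
where the last sum is over the prefixes with $\pi_k(0,0)>0$.

Finally, apply the second inequality in (\ref{kl}) to $D_k(\omega)$, keeping only the outcome $\xi_{i,k}=\xi_{j,k}=1$. By (\ref{bayes}),
$$D_k(\omega)\ge\rme^{-2\lambda}\frac{p_k(0,0)}{p_k(\omega)}\big(1-\rme^{-\varphi_k(\omega)/2}\big)^2\ge c\,\frac{p_k(0,0)}{p_k(\omega)}\min\{1,\varphi_k(\omega)^2\}.$$
Each summand on the right of (\ref{class2}) is thus at most $C\pi_k(\omega)D_k(\omega)$. This proves (\ref{face}).
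\end{proof}

\begin{proof}[Proof of Theorem \ref{sum}]
Put $\mbf u=\sum_iz_iw_i\mbf g_i$. For fixed $\cU$ and $Y$, neither $\pi(z)w_i$ nor $\mbf v-z_i\mbf g_i-\hat{\mbf v}$ depends on $z_i$. Summing over $z_i=\pm1$, and then using $|\cU|\le\lambda N$ and Lemma \ref{weights}, we get
\begin{equation}\label{corr}
\E[(\mbf v-\hat{\mbf v})^\rmt\mbf u]=\E\Big[\sum_iw_i\|\mbf g_i\|_2^2\Big]\ge G-C\lambda N.
\end{equation}

The matrix $(H_{ij})$ and the Gram matrix of the vectors $z_iw_i\mbf g_i$ are positive semidefinite, so their trace inner product is nonnegative. Therefore
$$\|\mbf u\|_2^2\le\sum_{i,j}z_iz_jw_iw_j(1+H_{ij})\,\mbf g_i^\rmt\mbf g_j.$$
By Lemmas \ref{info} and \ref{pair}, the terms with $i\ne j$ have total expectation at most $C\lambda PN$.

For the diagonal terms, suppose $w_i>0$. On the interval in (c) we have $1/\rho-1\le-\log\rho+C(\rho-1)^2$. Hence, by (\ref{K}),
\begin{align*}
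1+H_{ii}&=1+K(\rme^\lambda-1)+\rme^\lambda\sum_k\Big(\frac1{\rho_{i,k}}-1\Big)\\
&\le P+C\lambda P+C(\Lambda_i+Q_i).
\end{align*}
Property (b) and Lemmas \ref{info} and \ref{weights} now give
\begin{equation}\label{norm}
\E[\|\mbf u\|_2^2]\le P(G+C\lambda N).
\end{equation}
Expanding $\|\mbf v-\hat{\mbf v}-\mbf u/P\|_2^2\ge0$ and using (\ref{corr}) and (\ref{norm}), we obtain
$$\E[\|\mbf v-\hat{\mbf v}\|_2^2]\ge\frac2P\E[(\mbf v-\hat{\mbf v})^\rmt\mbf u]-\frac1{P^2}\E[\|\mbf u\|_2^2]\ge\frac{G-C\lambda N}P.$$
\end{proof}

\subsection{The number of steps for consistent systems}

A solver can be used to refine a Monte Carlo estimate of a matrix--vector product. Theorem \ref{sum} limits how quickly this can be done.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, if $\kappa\ge4$, $0<\varepsilon\le c$ and $n\log_2(2n)\le S\le cN$, then
$$T_\star\ge cN\min\Big\{\frac{\kappa^2}{\varepsilon^2},\ \frac NS\Big\}.$$
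The same bound holds if the submatrices are picked with the probabilities $\|\mbf A_{\cI,\cJ}\|_\rmf^2/\|\mbf A\|_\rmf^2$ used by {\rm DSBGS}.
\end{theorem}

\begin{proof}
For small $c$, the hypotheses force $n$, $s$ and $t$ to be large. After permuting rows and columns, we may assume that the partitions consist of intervals. Let $\mathcal R$ be the union of the last $s'=\lfloor s/2\rfloor$ row sets, and let $\mathcal C$ be the union of the first $t'=\lfloor t/2\rfloor$ column sets. These sets are disjoint, and $\mathcal R\times\mathcal C$ consists of $N'=s't'\ge N/9$ blocks.

Let $\mbf B$ have independent uniform signs in $\mathcal R\times\mathcal C$ and zeros elsewhere. Take one further independent uniform sign $z_{\cI,\cJ}$ for each of the $N'$ blocks. Define a matrix $\mbf E$ with the same support by
$$\mbf E_{\cI,\cJ}=\frac{z_{\cI,\cJ}\,\mbf B_{\cI,\cJ}}{C_0\sqrt n}.$$
A matrix of independent uniform signs with at most $n$ rows and columns has spectral norm at most $C_0\sqrt n$ with probability at least $1-2\rme^{-n}$, for an absolute constant $C_0$ \cite[Theorem 4.4.5]{Ver}. So $\|\mbf E\|_2\le1$ with at least this probability.

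Let $\sigma\in[4/\kappa,1]$, with $\sigma^{-2}\le N$, be chosen later. Let $\mbf D$ be diagonal, with entries $\sigma$ on $\mathcal R$ and $1$ elsewhere. Since $\mbf E\mbf D=\mbf E$ and $\mbf E^2=\mbf0$, the matrix
$$\mbf A=\tfrac12(\mbf D-\mbf E)\qquad\mbox{has inverse}\qquad\mbf A^{-1}=2\mbf D^{-1}(\mbf I+\mbf E).$$
If $\|\mbf E\|_2\le1$, its singular values lie in $[1/\kappa,1]$.

Let $\mbf a$ be a zero--one vector with exactly one $1$ in each of the first $t'$ column sets and zeros elsewhere. The vectors $\mbf g_{\cI,\cJ}=\mbf I_{:,\cI}\mbf B_{\cI,\cJ}\mbf a_\cJ/\sqrt\ell$ have norm one, and
$$\mbf E\mbf a=\theta\mbf v,\qquad \mbf v=\sum z_{\cI,\cJ}\,\mbf g_{\cI,\cJ},\qquad\theta=\frac1{C_0\sqrt s}.$$
Suppose that a solver with $S$ bits achieves (\ref{goal}) in $T$ steps. For each fixed $\mbf B$ we build an estimator of $\mbf v$ in two phases.

In the first phase, take $T_0=\lceil N'/\sigma^2\rceil$ samples, and let $\tilde{\mbf v}$ be $N'$ times the mean of the sampled vectors. For every $z$,
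$$\E[\|\tilde{\mbf v}-\mbf v\|_2^2]\le N'^2/T_0\le\sigma^2N'.$$
The vector $\tilde{\mbf v}$ is determined by $n$ integer counters of absolute value at most $T_0$, which occupy $O(n\log n)$ bits.

In the second phase, keep these counters and run the solver with $\mbf b=(\mbf a-\theta\tilde{\mbf v})/2$. Under either sampling rule, the probabilities do not depend on the signs and are equal on the $N'$ blocks. All other blocks are known. A step of the solver can thus be simulated from one sign sample, which is discarded if a known block is drawn. The solution is
$$\mbf x_\star=\mbf a+\frac\theta\sigma(\mbf v-\tilde{\mbf v}),$$
and its two terms have disjoint supports. Let $\hat{\mbf v}$ be the projection of $\tilde{\mbf v}+(\sigma/\theta)(\hat{\mbf x}-\mbf a)$ onto the ball of radius $N'$ about the origin, which contains $\mbf v$. Averaging over $\mbf B$, $z$ and the samples, we obtain
\begin{align*}
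\E[\|\hat{\mbf v}-\mbf v\|_2^2]&\le\varepsilon^2\Big(\frac{\sigma^2t'}{\theta^2}+\sigma^2N'\Big)+8N'^2\rme^{-n}\\
&\le C\varepsilon^2\sigma^2N'+\frac14.
\end{align*}

The estimator uses $S'=O(S)$ bits and $T+T_0$ samples. Put $T'=T+T_0+N'$. By Theorem \ref{sum}, there is an absolute constant $c_0\in(0,1)$ with the following property. If $S'T'\le c_0N'^2$, then for every $\mbf B$ the mean square error is at least $N'^2/(2T')$, which is at least $1/2$. In that case the last display gives $T'\ge cN'/(\varepsilon^2\sigma^2)$. Otherwise $T'>c_0N'^2/S'$. In both cases,
\begin{equation}\label{both}
T+\frac{3N'}{\sigma^2}\ge T'\ge c_1N'\min\Big\{\frac1{\varepsilon^2\sigma^2},\ \frac NS\Big\}
\end{equation}
for an absolute constant $c_1\in(0,1)$.

Choose $c$ so small that $\varepsilon^2\le c_1/6$ and $S\le c_1N/6$, and set
$$\sigma^{-2}=\min\Big\{\frac{\kappa^2}{16},\ \frac{c_1N}{6S}\Big\}.$$
This value of $\sigma$ is admissible. The term $3N'/\sigma^2$ is now at most half of the right side of (\ref{both}). The minimum there is at least $\min\{\kappa^2/(16\varepsilon^2),N/S\}$, which completes the proof.
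\end{proof}

\begin{remark}
Fix $\kappa\ge4$, take $\varepsilon=1/n$, and let $S$ be a large constant times $n\log n$. This is room for a fixed number of vectors with $O(\log n)$ bits per entry. The randomized Kaczmarz algorithm reads $O(n^2\log n)$ matrix entries \cite{SV}. For other shapes we obtain the following.
\begin{itemize}
\item[$\bullet$] If $\ell\tau\ge n$, Algorithm 2 reads $O(n^2\log^2n)$ entries. This covers rows, columns and $\sqrt n\times\sqrt n$ submatrices alike.
\item[$\bullet$] If $\ell\tau\le cn/\log n$, every solver must receive $\Omega(n^3/(\ell\tau\log n))$ entries.
\item[$\bullet$] If $\ell=\tau=1$, the optimal number of steps is $n^3$ up to logarithmic factors, although the system is well conditioned.
\end{itemize}
\end{remark}

\subsection{The error for inconsistent systems}

For inconsistent systems, the expected iterates of DSBGS converge exponentially \cite{DS}, but with sampled rows the iterates themselves need not converge. Averaging gives a Monte Carlo rate \cite{EGW}. Exponential rates have been obtained by using columns as well \cite{ZF}, full sweeps \cite{JZ}, or a stored number for every row \cite{DBL,XQH}. A lower bound that ignores memory cannot hold beyond about $m\log m$ steps, when all rows have been seen. The next theorem holds for up to about $m^2/S$ steps, and it applies to each individual matrix.

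\begin{theorem}\label{incons}
Let $\mbf A\in\R^{m\times n}$ be nonzero, with $m\ge2$, and put
$$\mu=\frac{m\max_i\|(\mbf A^\dag)_{:,i}\|_2^2}{\|\mbf A^\dag\|_\rmf^2}.$$
Let $\mbf b$ be uniform on $\{-1,1\}^m$. Suppose that an algorithm with $S\ge\log_2m$ bits knows $\mbf A$, and learns about $\mbf b$ only from $T$ samples $(i,\mbf A_{i,:},\mbf b_i)$ with independent uniform indices. Then its output satisfies
$$\E[\|\hat{\mbf x}-\mbf A^\dag\mbf b\|_2^2]\ge\bigg(1-C\mu\Big(\frac{S(T+m)}{m^2}\Big)^{1/4}\bigg)\frac{\|\mbf A^\dag\|_\rmf^2}{1+T/m}.$$
\end{theorem}

\begin{proof}
Apply Theorem \ref{sum} with $N=m$, $z=\mbf b$ and $\mbf g_i=(\mbf A^\dag)_{:,i}/\max_j\|(\mbf A^\dag)_{:,j}\|_2$. Here $G=m/\mu$.
\end{proof}

\begin{remark}
By Remark \ref{sharp}, the main term is attained by accumulating a single vector in $\R^n$. For bounded $\mu$, an algorithm that improves on it by even a factor of two must have $S=\Omega(m/(1+T/m))$. In particular, exponential convergence within polylogarithmically many passes needs $m$ bits up to polylogarithmic factors, however small $n$ is.
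\end{remark}

\section{Concluding remarks}

A solver that sees only a randomly picked submatrix, and has far fewer bits than there are submatrices, is held to the Monte Carlo rate for about $N^2/S$ steps. This explains why exponentially convergent doubly stochastic algorithms read whole block rows, keep tables, or make sweeps. The lower bounds rely on the independence of the samples, and they do not apply to a solver that chooses which submatrix to read.

The two sides of (\ref{main}) agree up to a constant for $\kappa^2/\varepsilon^2\le N/S$, and up to logarithmic factors for $\kappa^2\le N/S$. For larger $\kappa$ both remain valid, but they no longer match. The complexity in that range is left open, as are the exact logarithmic factors and the best exponent of $SP/N$ in Theorem \ref{sum}.

\end{document}
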